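# Simple First-Order Methods Can Need Exponential Time Despite Hidden Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\varphi(XX^T)$ over a Euclidean ball of $n\times p$ matrices, where $\varphi$ is convex and $p\ge n$. Like the trust region subproblem, this problem has an exact convex reformulation. In addition, all its local minimizers are global. We show that the projected and conditional gradient methods, with their standard short step-sizes and in exact arithmetic, may nevertheless need $n^n$ iterations to reach an inverse polynomial accuracy. In our instances $\varphi$ is a strongly convex quadratic whose data and condition number are polynomial in $n$. The bound holds for every starting point whose singular values lie in a prescribed polynomial range, and hence with high probability for a normalized Gaussian start. It also survives every perturbation of the data below an inverse polynomial size. No such instance exists if the gradients of $\varphi$ commute. Finally, we show that if the variable is kept symmetric and a small linear term is added, then the projected gradient method, started from zero with a suitable step-size, has polynomial complexity for every smooth convex $\varphi$.

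## 1 Introduction

The problem studied in this paper is

$$\min\{q(X):X\in B\},\tag{P}$$

with

$$q(X):=\varphi(XX^T)\quad\text{and}\quad B:=\{X\in\mathbb R^{n\times p}:\|X\|_F\le R\},$$

where $\varphi$ is a smooth convex function of a symmetric matrix. For linear $\varphi$ this is a trust region subproblem without a linear term. In general it is the Burer–Monteiro factorization [8] of

$$\min\{\varphi(Q):Q\in\mathcal D\},\qquad \mathcal D:=\{Q\succeq0:\operatorname{tr}Q\le R^2\}.\tag{C}$$

We assume throughout that $p\ge n$, so the two problems are equivalent.

The trust region subproblem is the classical example of a nonconvex problem with "hidden convexity" [5]. Beck and Vaisbourd [4] showed that it is solved globally by the projected and conditional gradient methods, without any use of the convex reformulation. In the "easy case" a zero start works, because the iterates stay in a cone in which every stationary point is optimal. In the "hard case" a random start works, because the missing eigenvector component is eventually amplified. Polynomial rates for gradient methods on this problem and on its cubic variant are given in [9]. It is natural to ask whether hidden convexity is the reason for this success. Problem (P) is a favorable test case, since it does not even have non-global local minimizers.

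Polynomial bounds for the plain gradient method on factorized problems are known under additional assumptions. These include a start near the solution [7], a restricted isometry property together with a small start [19, 22], and Gaussian measurements [10]. When the gradients of $\varphi$ commute, the method is essentially mirror descent [1, 14]. For general $\varphi$ the known results are of a different kind. They describe the landscape [17], show that a random start avoids strict saddle points in the limit [18], or obtain polynomial bounds for algorithms that add noise or seek approximate second-order points [6, 11, 16].

On the negative side, Du et al. [13] constructed a function on which randomly initialized gradient descent visits a chain of saddle points with geometrically growing escape times. That function is glued together from many pieces, and its analysis relies on its special coordinate structure. For factorized problems, non-global local minimizers can occur when $p$ is small [23], deep products can be exponentially slow in their depth [21], and overparameterization can turn a linear rate into a polynomial one [24]. To the best of our knowledge, no superpolynomial lower bound was known for problem (P) with convex $\varphi$ and $p\ge n$.

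Our main result, Theorem 4.2, is such a bound. For every $n=4N+1$ we construct a strongly convex quadratic $\varphi$, with polynomially bounded data and condition number, on which both methods need $n^n$ iterations to reach an inverse polynomial accuracy. The result concerns exact arithmetic, the step-sizes of Subsection 2.2, and all starts with singular values in a prescribed polynomial range. It holds on a whole neighborhood of instances, of inverse polynomial radius. Thus, unlike the hard case of the trust region subproblem, this difficulty is not removed by a slight random perturbation of the data.

The idea of a chain of saddle points is taken from [13], and the picture of a trajectory that gains one rank at a time is familiar from [20]. The new ingredient is a way to build such a chain from a well-scaled *convex* function. While the method waits for one singular value of $X$ to grow, the next one contracts much faster. The contracted direction is then rotated into a position in which it is needed and can only grow slowly. Such a rotation is impossible when the gradients commute. The proof follows singular values rather than coordinates, which makes it robust.

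The zero start of [4] has a better fate than the random start. Theorem 4.5 shows that its invariant cone argument extends, with a polynomial bound, to every smooth convex $\varphi$, provided that $X$ is kept symmetric and a small linear term is added.

Section 2 recalls the optimality conditions, defines the two methods and treats the commutative case. Section 3 constructs the hard instance and describes its almost stationary points. Section 4 contains the results on convergence, the exponential lower bound and the zero-start method.

**Notation.** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\dots\le\lambda_n$. The product of the $m$ largest singular values of $X$ is $\pi_m(X)$. The matrix $\operatorname{off}(Q)$ is $Q$ with its diagonal set to zero. For iterates $X^k$ we write $Q^k=X^k(X^k)^T$, and $S^k$ is the gradient at $Q^k$ of the function of $Q$ being minimized.

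## 2 Mathematical Preliminaries

### 2.1 Optimality Conditions

We assume that $\nabla\varphi$ is Lipschitz on $\mathcal D$ with constant $\ell$ in the Frobenius norm, and we fix a positive number

$$L\ge\max_{Q\in\mathcal D}\|\nabla\varphi(Q)\|_2+2R^2\ell.\tag{2.1}$$

With $S=\nabla\varphi(XX^T)$ we have $\nabla q(X)=2SX$, and the map $X\mapsto SX$ is $L$-Lipschitz on $B$. Hence, whether or not $\varphi$ is convex,

$$q(Y)\le q(X)+2\langle SX,Y-X\rangle+L\|Y-X\|_F^2,\qquad X,Y\in B.\tag{2.2}$$

The following facts are well known, see for example [17].

**Lemma 2.1.** *Let $\varphi$ be convex.*

*(a) Every local minimizer of (P) is global.*

*(b) A point $X\in B$ is optimal if there is $\lambda\ge0$ with $(S+\lambda I)X=0$, $\lambda(R^2-\|X\|_F^2)=0$ and $S+\lambda I\succeq0$.*

*Proof.* Since $p\ge n$, we can write $X=Q^{1/2}U$ with $UU^T=I$. Every $Q'\in\mathcal D$ near $Q$ has the factor $(Q')^{1/2}U$ near $X$. A local minimizer of (P) therefore gives one of (C), which proves (a). Under the conditions in (b), every $Q'\in\mathcal D$ satisfies

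$$\varphi(Q')-\varphi(Q)\ge\langle S,Q'-Q\rangle=\langle S+\lambda I,Q'\rangle+\lambda(R^2-\operatorname{tr}Q')\ge0.\qquad\square$$

### 2.2 The Two Methods

> **Projected Gradient (PG) Method**
>
> For $k=0,1,\dots$, choose any $t_k\in(0,1/L]$ and set $X^{k+1}=P_B(X^k-t_kS^kX^k)$, where $P_B$ is the orthogonal projection onto $B$.

> **Conditional Gradient (CG) Method**
>
> For $k=0,1,\dots$, let $G=S^kX^k$. If $G=0$, set $X^{k+1}=X^k$. Otherwise set
> $$V=-\frac{R}{\|G\|_F}G-X^k,\qquad \alpha=\min\Big\{1,\frac{-\langle G,V\rangle}{L\|V\|_F^2}\Big\},\qquad X^{k+1}=X^k+\alpha V.$$

Both methods take conic steps in the sense of [4]. By (2.2) and the projection inequality, the PG method satisfies

$$q(X^{k+1})\le q(X^k)-\|X^{k+1}-X^k\|_F^2/t_k.\tag{2.3}$$

The lower bound uses only the following properties, which do not require convexity.

**Lemma 2.2.** *For either method, if $\|X^k\|_F\le R/2$, then*

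$$X^{k+1}=\big(I-t_k(S^k+\rho_kI)\big)X^k\tag{2.4}$$

*with $0\le t_k\le2/L$ and $0\le\rho_k\le\|S^kX^k\|_F/R$. Moreover,*

$$q(X^{k+1})\le q(X^k)-\tfrac12t_k\|S^kX^k\|_F^2,\qquad\|X^{k+1}-X^k\|_F\le\tfrac32t_k\|S^kX^k\|_F.\tag{2.5}$$

*Proof.* For the PG method the projection is inactive, since $t_k\|S^k\|_2\le1$. We take $\rho_k=0$ and use (2.3).

For the CG method, take $t_k=\rho_k=0$ if $G=0$. Otherwise take $t_k=\alpha R/\|G\|_F$ and $\rho_k=\|G\|_F/R$. Since $\|V\|_F\ge R/2$, we have $\alpha\le2\|G\|_F/(LR)$, so $t_k\le2/L$. By (2.2), the objective decreases by at least $-\alpha\langle G,V\rangle\ge\alpha R\|G\|_F/2=t_k\|G\|_F^2/2$.

In both cases the bound on the length of the step follows from (2.4). □

### 2.3 The Commutative Case

For linear $\varphi$, as in the trust region subproblem, all the matrices $S^k$ are diagonal in one basis. This property alone gives a polynomial bound. The argument is the usual entropy estimate for mirror descent [1, 3], and we include it for comparison.

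**Proposition 2.3.** *Let $\varphi$ be convex, and suppose that the matrices $\nabla\varphi(Q)$, $Q\in\mathcal D$, commute. If $X^0\in B$ has rank $n$, then the PG method with constant step-size $t\le1/(2L)$ satisfies, for $k\ge1$,*

$$q(X^k)-\min_Bq\le\frac{R^2\big(1+\log(R^2/\lambda_1(Q^0))\big)}{2tk}+\frac32tL^2R^2.$$

*Proof.* Work in a common orthonormal eigenbasis. Let $y,y^*,s$ be the diagonals of $Q^k$, of an optimal solution $Q^*$ of (C), and of $S^k$. Put $\Phi(y)=\sum_a(y_a-y_a^*\log y_a)$.

The gradient step multiplies $y_a$ by $(1-ts_a)^2$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, it changes $\Phi$ by at most $-2t\langle S^k,Q^k-Q^*\rangle+3t^2L^2R^2$. If the resulting trace $r$ exceeds $R^2$, the projection changes $\Phi$ by $R^2-r+\operatorname{tr}Q^*\log(r/R^2)\le0$.

The total decrease of $\Phi$ is at most $R^2+R^2\log(R^2/\lambda_1(Q^0))$. Summing over the iterations, and using convexity and (2.3), gives the result. □

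## 3 A Hard Instance

### 3.1 The Construction

Let $N\ge1$ and $n=4N+1$, and let $h\ge\max\{n,10^5\}$ be an integer. **The following parameters are fixed until the end of Subsection 4.2:**

$$\delta=h^{-20},\qquad K=\delta^{-40},\qquad M=K^5,\qquad R^2=4nM.$$

Split the $n$ coordinates into a single coordinate, numbered $0$, and $2N$ pairs. Write the corresponding diagonal blocks of a symmetric matrix $Q$ as

$$Q_{00}=M\tau,\qquad Q_i=\begin{pmatrix}u_i&w_i\\w_i&\delta v_i\end{pmatrix},\quad i=1,\dots,2N.$$

Let $Q_{\rm b}$ be the block diagonal part of $Q$, and let $E=Q-Q_{\rm b}$. Let $\Omega$ have the entry $\delta$ in the positions of the $w_i$ and zeros elsewhere, and put $Z=\operatorname{off}(Q)-\Omega$. For $j=1,\dots,N$ define

$$\xi_j=\tau-2j,\qquad e_j=u_j-v_j+\xi_j,\qquad e_{N+j}=u_{N+j}-v_j+2\xi_j-1.\tag{3.1}$$

Let $Q^*$ be the matrix with $Z=0$ and

$$\tau^*=2N+4,\qquad u_j^*=\tau^*-2j,\qquad v_j^*=2u_j^*,\qquad u_{N+j}^*=v_{N+j}^*=1.$$

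Then $Q^*\succeq\frac\delta2I$, $\operatorname{tr}Q^*<R^2$ and $\sum_iv_i^*=2N^2+7N\le h^2$. Finally, set

$$g=\tau^*-\tau+h^{-2}\sum_{i=1}^{2N}(v_i-v_i^*),\qquad
\varphi_0(Q)=\frac12\sum_{i=1}^{2N}e_i^2+\frac{g^2}{2h^4}+\frac K2\|Z\|_F^2.\tag{3.2}$$

This is a sum of squares of affine functions of $Q$, all of which vanish at $Q^*$.

With $\gamma:=h^{-6}g$, the gradient is $S=\nabla\varphi_0(Q)=D+KZ=S_{\rm b}+KE$. Here $D$ is diagonal, and the blocks of $S_{\rm b}$ are

$$S_{00}=\frac1M\Big(\sum_{j=1}^N(e_j+2e_{N+j})-\frac g{h^4}\Big),\qquad S_i=\begin{pmatrix}e_i&s_i\\s_i&d_i\end{pmatrix},$$

where

$$s_i=K(w_i-\delta),\qquad\delta d_j=\gamma-e_j-e_{N+j},\qquad\delta d_{N+j}=\gamma.\tag{3.3}$$

The following picture motivates the construction but is not used in the proofs. The variable $\tau$ is a clock, which the term $g^2$ pushes forward. The equations $e_j=e_{N+j}=0$ require $v_j-u_j=\xi_j$ and $v_j\ge2\xi_j-1$, while a singular block has $u_jv_j\approx\delta$. Block $j$ can therefore remain singular until $\xi_j\approx1$, and then the clock must wait for it to gain rank. For $\xi_j<0$ its kernel is near its second coordinate, where the factor $1/\delta$ in $d_j$ causes a fast contraction. By the time $\xi_j\approx1$, the kernel has turned and only a slow expansion is available.

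**Lemma 3.1.** *Let $Q\succeq0$ and $\tau\le2N+2$.*

*(a) $\gamma\ge h^{-6}$ and $\varphi_0(Q)\ge h^{-4}/2$.*

*(b) If also $\varphi_0(Q)\le\delta^{-3}$, then $u_i,v_i,|e_i|,\delta|d_i|\le\delta^{-2}$ and $|w_i-\delta|\le\delta/10$ for all $i$. Moreover, $|S_{00}|\le1$, $\|S\|_2\le K/2$ and $\operatorname{tr}Q\le R^2/4$.*

*Proof.* We have $g\ge1+h^{-2}\sum_iv_i\ge1$, which gives (a). In (b), the three terms of (3.2) give

$$|e_i|\le\sqrt2\,\delta^{-3/2},\qquad\sum_iv_i\le h^2g\le\sqrt2\,h^4\delta^{-3/2},\qquad K\|Z\|_F^2\le2\delta^{-3}.$$

The claims follow from these bounds, (3.1) and (3.3). In particular, $\operatorname{tr}Q\le(2N+2)M+n\delta^{-2}\le nM$. □

### 3.2 Almost Stationary Points

We call $X$ *almost stationary* if $Q=XX^T$ and $S=\nabla\varphi_0(Q)$ satisfy

$$\tau\le2N+2,\qquad\varphi_0(Q)\le\delta^{-3},\qquad\|SX\|_F\le1/K.$$

We first show that the blocks decouple at such points.

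**Lemma 3.2.** *Let $X$ be almost stationary.*

*(a) If $b\ge1$ and $S_{\rm b}\succeq-bI$, then $K\|E\|_F\le3bn^3$.*

*(b) $K\|Z\|_F\le\delta^{-6}$ and $\|S_{\rm b}X\|_F\le\delta^{10}$.*

*Proof.* (a) Put $y=\|EX\|_F$. The matrix $S_{\rm b}Q_{\rm b}$ is block diagonal, so $\operatorname{tr}(ES_{\rm b}Q_{\rm b})=0$. Hence

$$y/K\ge\langle EX,SX\rangle=Ky^2+\operatorname{tr}(ES_{\rm b}E)\ge Ky^2-b\|E\|_F^2.$$

Using $y/K\le\frac12Ky^2+\frac12K^{-3}$, we obtain

$$Ky^2\le K^{-3}+2b\|E\|_F^2.\tag{3.4}$$

Let $\lambda$ be the largest eigenvalue of $E$, with unit eigenvector $z$. Since $\operatorname{tr}E=0$, we have $\lambda\ge0$ and $\|E\|_F\le n\lambda$. Since $Q_{\rm b}\succeq0$,

$$y^2=\operatorname{tr}(E^2Q)\ge\lambda^2z^TQz\ge\lambda^3.$$

Thus (3.4) gives $(K\lambda)^3\le K^{-1}+2bn^2(K\lambda)^2$. It follows that $K\lambda\le3bn^2$, proving (a).

(b) Let $a$ be the second coordinate of block $i$. Then

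$$(SQ)_{aa}=\delta d_iv_i+K\sum_cZ_{ac}^2+\delta s_i.$$

The left side is the inner product of row $a$ of $SX$ with row $a$ of $X$, so its absolute value is at most $1$. By Lemma 3.1 and $K\|Z\|_F^2\le2\delta^{-3}$, we get $|s_i|\le2\delta^{-5}$.

We may therefore take $b=3\delta^{-5}$ in (a). This yields the bound on $K\|Z\|_F$, and (3.4) gives

$$(Ky)^2\le K^{-2}+18b^3n^6/K\le\delta^{24}.$$

Finally, $\|S_{\rm b}X\|_F\le K^{-1}+Ky\le\delta^{10}$. □

**Lemma 3.3.** *Let $X$ be almost stationary, $1\le i\le2N$ and $1\le j\le N$.*

*(a) $S_i$ has an eigenvalue in $[-1,1]$. If $\|S_i\|_2\ge1$, then $u_iv_i\le2\delta$.*

*(b) $\displaystyle\Big|\delta d_j-(\gamma-e_{N+j})\frac{u_j}{u_j+v_j}\Big|\le\delta^7$.*

*(c) If $u_{N+j}\ge1/4$, then $v_{N+j}\le8\delta$ and $|e_{N+j}|\le\gamma/2$. Otherwise $e_{N+j}>0$.*

*Proof.* Let $X_i$ consist of the two rows of $X$ in block $i$. By Lemma 3.2, $\operatorname{tr}(S_iQ_iS_i)=\|S_iX_i\|_F^2\le\delta^{20}$.

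(a) The larger eigenvalue of $Q_i$ is at least $2w_i\ge\delta$, which gives the first claim. If $\|S_i\|_2\ge1$, then the smaller eigenvalue of $Q_i$ is at most $\delta^{20}$. In that case $\delta u_iv_i=w_i^2+\det Q_i\le2\delta^2$.

(b) The diagonal entries of $S_iQ_i=(S_iX_i)X_i^T$ are $e_iu_i+s_iw_i$ and $s_iw_i+\delta d_iv_i$. Each has absolute value at most $\delta^9$, so

$$|e_iu_i-\delta d_iv_i|\le\delta^8.\tag{3.5}$$

Also $u_iv_i\ge w_i^2/\delta\ge0.8\delta$, and hence $u_i+v_i\ge\sqrt\delta$. Now substitute $e_j=\gamma-e_{N+j}-\delta d_j$ in (3.5) and divide by $u_j+v_j$.

(c) Let $i=N+j$. Then (3.5) reads $|e_iu_i-\gamma v_i|\le\delta^8$. Since $d_i=\gamma/\delta\ge1$, part (a) gives $u_iv_i\le2\delta$. If $u_i\ge1/4$, then $v_i\le8\delta$ and $|e_i|\le32\gamma\delta+4\delta^8\le\gamma/2$. If $u_i<1/4$, then $v_i\ge3\delta$, so $\gamma v_i>\delta^8$ and $e_i>0$. □

### 3.3 Two Spectral Conditions

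The first condition concerns the gradient. At almost stationary points of low value it has no large negative eigenvalue, and it has many large positive ones while the clock is early.

**Theorem 3.4 (slow expansion and fast contraction).** *Let $X$ be almost stationary.*

*(a) If $\tau\le1$, then $\varphi_0(Q)\le3h^{-2}$.*

*(b) If $\varphi_0(Q)\le1/h$, then $\lambda_1(S)\ge-7h^3$.*

*(c) If $\varphi_0(Q)\le1/h$ and $\tau\le2J-\frac12$ for some $J\in\{1,\dots,N\}$, then $\lambda_{2N+1+J}(S)\ge h^{13}$.*

*Proof.* (a) Here $\xi_j\le-1$ for every $j$, so (3.1) gives $u_{N+j}\ge e_{N+j}+3$. This excludes the second alternative in Lem 3.3(c). Hence $v_{N+j}\le8\delta$ and $|e_{N+j}|\le\gamma/2$.

By Lemma 3.3(b) and (3.3), $-\delta^7\le e_j\le2\gamma$. Thus $u_j-v_j=e_j-\xi_j\ge1/2$, and Lemma 3.3(b) gives $\delta d_j\ge\gamma/5$. In particular $d_j\ge1$, so $v_j\le4\delta$ by Lemma 3.3(a).

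It follows that $g\le2N+5\le2h$ and $\gamma\le2h^{-5}$. By these bounds and Lemma 3.2(b), the three terms of (3.2) are at most $16Nh^{-10}$, $2h^{-2}$ and $\delta^{28}$.

(b) Now $|e_i|\le0.01$ for all $i$. We claim that $S_i\succeq-2I$ for all $i$. By Lemma 3.3(a), it suffices to show that $\|S_i\|_2<1$ or $\operatorname{tr}S_i=e_i+d_i\ge-1$. For $i=N+j$ this holds because $d_i>0$. For $i=j\le N$ there are two cases.

(i) $\xi_j\le1/2$. By (3.1),

$$u_{N+j}=u_j+1-\xi_j+e_{N+j}-e_j\ge1/4.$$

Lemma 3.3(b),(c) then gives

$$\delta d_j\ge\frac\gamma2\cdot\frac{u_j}{u_j+v_j}-\delta^7,\tag{3.6}$$

and so $d_j\ge-\delta^6$.

(ii) $\xi_j>1/2$. Then $v_j\ge0.49$. If $\|S_j\|_2\ge1$, we have $u_j/(u_j+v_j)\le2\delta/v_j^2\le9\delta$. Since $\gamma-e_{N+j}\ge-0.01$, Lemma 3.3(b) gives $d_j\ge-0.1$.

The claim follows. Lemma 3.2(a) with $b=2$ yields $K\|E\|_F\le6n^3$, and therefore $\lambda_1(S)\ge-2-6n^3\ge-7h^3$.

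(c) For $j\ge J$ we have $\xi_j\le-1/2$, so $u_j\ge v_j$, and (3.6) gives $d_j\ge\gamma/(5\delta)\ge h^{14}/5$. Each of $d_{N+1},\dots,d_{2N}$ satisfies the same bound.

The second coordinates of these blocks span a subspace of dimension $2N-J+1$. On its unit vectors, the quadratic form of $S$ is at least $h^{14}/5-6n^3\ge h^{13}$. The Courant–Fischer theorem completes the proof. □

The second condition concerns the point itself. The clock cannot advance unless $X$ gains rank.

**Theorem 3.5 (progress requires rank).** *If $Q=XX^T$ satisfies $\varphi_0(Q)\le1/h$ and $\tau\ge2J+\frac32$ for some $J\in\{1,\dots,N\}$, then*

$$\pi_{2N+1+J}(X)\ge(\delta/2)^{n/2}.$$

*Proof.* We have $|e_i|\le0.01$ and $\|Z\|_F\le\delta/10$. Every block $Q_i$ has an eigenvalue of at least $2w_i\ge\delta$, and $Q_{00}\ge M$.

For $j\le J$ we have $\xi_j\ge3/2$. By (3.1) and $u_{N+j}\ge0$,

$$v_j\ge2\xi_j-1.01\ge1.99,\qquad u_j\ge\xi_j-1.02\ge0.48.$$

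These bounds and $|w_j|\le1.1\delta$ imply $Q_j\succeq\delta I$.

Thus $Q_{\rm b}$ has at least $2N+1+J$ eigenvalues of size at least $\delta$. Since $\|E\|_2\le\delta/10$, the matrix $Q$ has at least as many eigenvalues of size at least $\delta/2$. □

## 4 Convergence and Complexity

### 4.1 Convergence to an Optimal Solution

The asymptotic guarantee for the hard case in [4, Theorem 4.8] does have an analogue for problem (P), with "full rank" in place of "not orthogonal to an eigenspace". We include the short argument to show that the obstacle is time alone.

**Theorem 4.1.** *Let $\varphi$ be a convex polynomial, and let $X^0\in B$ have rank $n$. Then the PG method with a constant step-size $t<1/L$ converges to an optimal solution of (P).*

*Proof.* Projected gradient iterates for a polynomial on a compact semialgebraic set converge when the constant step-size is below the reciprocal Lipschitz constant of the gradient [2]. Let $\bar X$ and $\bar S$ be the limits of $X^k$ and $S^k$.

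We have $X^{k+1}=G_kX^k$, where $G_k=\theta_k(I-tS^k)\succ0$ and $\theta_k\in(0,1]$ is the factor in the projection. These factors converge to some $\theta>0$. With $\lambda=(1/\theta-1)/t$,

$$G_k\to G=I-\theta t(\bar S+\lambda I).$$

Thus $(\bar S+\lambda I)\bar X=0$, and $\lambda>0$ implies $\|\bar X\|_F=R$. By Lemma 2.1, it remains to show that $G\preceq I$.

Suppose that the largest eigenvalue $g_1$ of $G$ exceeds $1$, and let $\Pi$ be the projector onto its eigenspace. Choose $g_2\in[1,g_1)$ that bounds all the other eigenvalues, and put $\bar g=(g_1+g_2)/2>1$. For all large $k$ we have $\|G_k-G\|_2\le(g_1-g_2)/4$. For such $k$, the inequality $\|(I-\Pi)z\|\le\|\Pi z\|$ implies

$$\|(I-\Pi)G_kz\|\le\bar g\|\Pi z\|\le\|\Pi G_kz\|.$$

Every $X^k$ has rank $n$. So for one large $k$ we can choose $y$ such that $X^ky$ is a nonzero vector in the range of $\Pi$. The subsequent vectors $X^ky$ then grow geometrically, contradicting $X^k\in B$. □

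### 4.2 An Exponential Lower Bound

We can now prove the main result.

**Theorem 4.2 (exponential time on a neighborhood of instances).** *There is an absolute constant $C$ with the following property. For every $n=4N+1\ge5$ and every integer $h\ge\max\{n,10^5\}$, there are a radius $1\le R\le h^C$ and a quadratic function $\varphi$ with rational coefficients such that:*

*(a) The Hessian of $\varphi$ has all its eigenvalues in $[h^{-C},h^C]$. The unconstrained minimizer $Q^*$ of $\varphi$ satisfies $Q^*\succeq h^{-C}I$ and $\operatorname{tr}Q^*<R^2$.*

*(b) Let $\tilde\varphi$ be any function with a Lipschitz gradient such that $\|\nabla\tilde\varphi-\nabla\varphi\|_F\le h^{-C}$ on $\mathcal D$. Let $p\ge n$, and let $X^0\in\mathbb R^{n\times p}$ satisfy*

$$h^{-1}I\preceq X^0(X^0)^T\preceq hI.\tag{4.1}$$

*Apply the PG or CG method to $q(X)=\tilde\varphi(XX^T)$, with any $L$ that satisfies (2.1) for $\tilde\varphi$. Then*

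$$q(X^k)-\min_Bq\ge h^{-5}\qquad\text{for all }k<h^n.$$

*Proof.* Use the construction of Section 3, and set

$$\varphi(Q)=\varphi_0(Q)+\tfrac12M^{-4}\|Q-Q^*\|_F^2.$$

The eigenvalues of its Hessian lie in $[M^{-4},2K]$, so (a) holds with $C=16000$.

For (b), write $\tilde\varphi=\varphi_0+\chi$. After adding a constant we may assume that $\chi(Q^*)=0$. On $\mathcal D$ we then have

$$\|\nabla\chi\|_F\le M^{-2},\qquad|\chi|\le2R^2M^{-2}\le\delta.\tag{4.2}$$

Comparing gradients along an off-diagonal direction shows that $\ell\ge K/2$. Hence the numbers $t_k$ in Lemma 2.2 satisfy

$$t_k\le1/(KM).\tag{4.3}$$

We call a sum of numbers $t_k$ the *time* of the corresponding iterations.

For $J=0,\dots,N$, let $k_J$ be the first index at which $\tau\ge2J+\frac32$. For $k<k_N$, Lemma 3.1(a) and (4.2) give

$$q(X^k)-\min_Bq\ge\tilde\varphi(Q^k)-\tilde\varphi(Q^*)\ge h^{-4}/2-\delta\ge h^{-5}.$$

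We may therefore assume that $k_N$ is finite, and we must show that $k_N\ge h^n$.

**Step 1: the off-diagonal entries settle.** Initially $\operatorname{tr}Q^0$ and $\operatorname{tr}(Q^0)^{-1}$ are at most $h^2$. Consider an iterate $Q=Q^k$ for which

$$\operatorname{tr}Q\le3h^2,\qquad\operatorname{tr}Q^{-1}\le3h^2.\tag{4.4}$$

Then Lemma 2.2 applies, $|e_i|\le4h^2/\delta$ and $|g|\le4/\delta$. Consequently, the first two terms of (3.2) sum to at most $\delta^{-3}/4$, and $\rho_k\le1$. The matrix $\hat S=S^k+\rho_kI$ and the gradient $S^k$ satisfy

$$\|\hat S-KZ\|_F\le\delta^{-3},\qquad\|S^k-KZ\|_F\le\delta^{-3},\qquad\|\hat S\|_2\le4Kh^2.\tag{4.5}$$

By (4.3), $(I-t_k\hat S)^{\pm2}\preceq I\mp2t_k\hat S+t_kI$. Since $\|\Omega\|_2=\delta$ and $Q_{aa}(Q^{-1})_{aa}\ge1$, we also have

$$\langle Z,Q\rangle=\|\operatorname{off}(Q)\|_F^2-\langle\Omega,Q\rangle\ge-\delta\operatorname{tr}Q,$$

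$$\langle Z,Q^{-1}\rangle=n-\sum_aQ_{aa}(Q^{-1})_{aa}-\langle\Omega,Q^{-1}\rangle\le\delta\operatorname{tr}Q^{-1}.$$

One iteration therefore multiplies each trace in (4.4) by at most

$$1+t_k(2K\delta+2\delta^{-3}+1)\le1+3K\delta t_k.$$

By induction, (4.4) holds as long as the elapsed time is at most $1/(3K\delta)$. It fails at $k_N$, so the method runs for longer than this time.

Suppose that (4.4) holds and $\varphi_0(Q^k)>\delta^{-3}/2$. Then $K\|Z\|_F^2\ge\varphi_0(Q^k)$, and (4.5) gives $\|S^k\|_F\ge K\|Z\|_F/2$. Hence

$$\|S^kX^k\|_F^2\ge\frac{\|S^k\|_F^2}{3h^2}\ge\frac{K\varphi_0(Q^k)}{12h^2}.$$

By (2.5) and (4.2), $q(X^{k+1})\le(1-t_kK/(25h^2))\,q(X^k)$. This cannot continue for time $1/(4K\delta)$, because $q(X^0)\le Kh^4$ and $Kh^4\exp(-h^{18}/100)<1$.

We conclude that there is an index $k'<k_0$ with $\|X^{k'}\|_F^2\le3h^2$ and $\varphi_0(Q^{k'})\le\delta^{-3}/2$.

**Step 2: the method is almost stationary most of the time.** By induction, Lemmas 2.2 and 3.1(b) apply for $k'\le k<k_N$, and $\varphi_0(Q^k)\le\delta^{-3}$ for $k'\le k\le k_N$. Summing (2.5) gives

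$$\sum_{k'\le k<k_N}t_k\|S^kX^k\|_F^2\le2\delta^{-3}.$$

Call an index in this range *quiet* if $\|S^kX^k\|_F\le1/(2K)$. By (4.2), $X^k$ is almost stationary at every quiet index. The total time of all the other indices is at most

$$T_*:=8K^2\delta^{-3}.$$

By (2.5) and the Cauchy–Schwarz inequality, two iterates in this range that are separated by time $T$ are at distance at most

$$3\sqrt{T\delta^{-3}}.\tag{4.6}$$

It follows that $\|X^k\|_F\le K^2$, and hence $\tau\le1$, from $k'$ up to and including the first quiet index $k''$. In particular $k''$ exists and $k''<k_0$. By Theorem 3.4(a), monotonicity and (4.2),

$$\varphi_0(Q^k)\le3h^{-2}+2\delta\le1/h,\qquad k''\le k\le k_N.\tag{4.7}$$

Put $T_J=\sum_{k''\le k<k_J}t_k$. Since $\|X^{k_0}\|_F^2\ge\frac32M$, the distance from $X^{k''}$ to $X^{k_0}$ is at least $\sqrt M$. Thus (4.6) gives

$$T_0\ge M\delta^3/9\ge K^4.\tag{4.8}$$

**Step 3: the waiting times grow geometrically.** Fix $J\in\{1,\dots,N\}$ and put $m=2N+1+J$. For $k''\le k<k_J$, let

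$$\Lambda_k=\lambda_1(S^k)+\dots+\lambda_m(S^k).$$

We have $\|S^k\|_2\le K$ and $0\le\rho_k\le K$, so the multiplying matrix in (2.4) is positive definite by (4.3). Horn's inequality $\pi_m(GX)\le\pi_m(G)\pi_m(X)$ [15, Theorem 3.3.4] therefore yields

$$\pi_m(X^{k+1})\le\exp(-t_k\Lambda_k)\,\pi_m(X^k).$$

Since $\pi_m(X^{k''})\le R^n$, Theorem 3.5 applied at $k_J$ shows that

$$\sum_{k''\le k<k_J}t_k\Lambda_k\le n\log R+\tfrac n2\log(2/\delta).\tag{4.9}$$

By (4.2), the eigenvalues of $S^k$ differ from those of $\nabla\varphi_0(Q^k)$ by at most $1$. Also, $\tau<2J-\frac12$ for $k<k_{J-1}$. Theorem 3.4 and (4.7) thus give

$$\Lambda_k\ge\begin{cases}h^{13}/2,&k\text{ quiet and }k<k_{J-1},\\-8h^4,&k\text{ quiet and }k\ge k_{J-1},\\-hK,&k\text{ not quiet.}\end{cases}$$

Inserting these bounds in (4.9), we obtain

$$\tfrac12h^{13}T_{J-1}-8h^4T_J\le\big(\tfrac12h^{13}+hK\big)T_*+n\log R+\tfrac n2\log(2/\delta)\le K^4.$$

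By (4.8), $K^4\le T_{J-1}$, and therefore $T_J\ge h^8T_{J-1}$. Since $t_k\le1$, we conclude that

$$k_N\ge T_N\ge h^{8N}\ge h^n.\qquad\square$$

Condition (4.1) holds for every start with orthonormal rows. It also holds for the usual random start.

**Corollary 4.3.** *Take $h=\max\{n^6,10^5\}$ in Theorem 4.2. If $X^0$ has independent $\mathcal N(0,1/p)$ entries, then with probability at least $1-2/n$ it is feasible and the conclusion of part (b) holds. In particular, at least $n^{6n}$ iterations are needed to reach an error below $h^{-5}$.*

*Proof.* By Markov's inequality, $\operatorname{tr}Q^0>h$ has probability at most $n/h$.

Let $r_a$ be the distance from row $a$ of $X^0$ to the span of the other rows. Then $\operatorname{tr}(Q^0)^{-1}=\sum_ar_a^{-2}$, so $\lambda_1(Q^0)<1/h$ implies $r_a^2<n/h$ for some $a$. The variable $pr_a^2$ is chi-squared with $d=p-n+1\ge p/n$ degrees of freedom. The Chernoff bound gives $\Pr(\chi_d^2\le xd)\le(ex)^{1/2}$ for $x\le1/e$. With $x=n^2/h$, a union bound shows that $\lambda_1(Q^0)<1/h$ has probability at most $\sqrt e/n$.

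Hence (4.1), which implies feasibility, fails with probability at most $2/n$. □

**Remark 4.4 (scope of the lower bound).** Changing every coefficient of $\varphi$ by at most $h^{-4C}$ is an admissible perturbation, even if it destroys the block structure. Keeping $n$ fixed and increasing $h$ also rules out any polynomial bound in $h$ whose degree is independent of $n$.

We have not tried to reduce $C$. The instance depends on the range in (4.1), and its solution is larger than the start by a polynomial factor. The theorem makes no claim about momentum, long steps, or additive noise in $X$, including rounding errors.

### 4.3 A Zero-Start Method

The lower bound arises because multiplicative updates can make singular values exponentially small. In the easy case of [4], the linear term keeps pushing the iterates into an invariant cone in which stationarity implies optimality. We now carry that idea over to problem (C). We use the symmetric parametrization $Q=X^2$, whose optimality conditions are studied in [12], and the positive semidefinite cone. Here $n$ and $R$ are arbitrary, and $B$ is the ball of $n\times n$ matrices.

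> **Zero-Start Symmetric PG Method**
>
> Given $\varepsilon\in(0,LR^2]$, set $\beta=\varepsilon/(5\sqrt nR)$, $t=\beta/(L^2R)$ and $X^0=0$. For $k=0,1,\dots$, set
> $$H^k=\tfrac12(S^kX^k+X^kS^k)-\beta I,\qquad X^{k+1}=P_B(X^k-tH^k).$$

This is the PG method for $q_\beta(X)=\varphi(X^2)-2\beta\operatorname{tr}X$ over the symmetric matrices in $B$. It uses neither randomness nor eigenvectors.

**Theorem 4.5.** *Let $\varphi$ be convex with a Lipschitz gradient, and let $L$ satisfy (2.1). Then $\varphi((X^k)^2)-\min_{\mathcal D}\varphi\le\varepsilon$ for every*

$$k\ge4000\,n^{3/2}(LR^2/\varepsilon)^3.$$

*Proof.* We first show that every iterate is positive semidefinite. If $X=X^k\succeq0$, then, omitting the superscripts,

$$X-tH=(I-\tfrac t2S)X(I-\tfrac t2S)+t\beta I-\tfrac{t^2}4SXS\succeq0,$$

because $t\|SXS\|_2\le tL^2R=\beta$. The projection only rescales this matrix.

Since $t\le1/L$, inequality (2.3) holds for $q_\beta$. The total decrease of $q_\beta$ is at most $LR^2+2\beta\sqrt nR\le2LR^2$. The assumed bound on $k$ says that $kt\beta^2/16\ge2LR^2$. Hence there is $j<k$ such that $\Delta=X^{j+1}-X^j$ satisfies $\|\Delta\|_F\le t\beta/4$.

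Write $X,S,H$ for $X^j,S^j,H^j$. The projection gives $(1+t\lambda)X^{j+1}=X-tH$ for some $\lambda\ge0$, where $\lambda>0$ only if $\|X^{j+1}\|_F=R$. Since $\|H\|_F\le2LR$, we have $t\lambda\le2$. With $S_\lambda=S+\lambda I$ and $W=-(1+t\lambda)\Delta/t$, it follows that

$$\tfrac12(S_\lambda X+XS_\lambda)=\beta I+W\succ0,\qquad\|W\|_F\le\tfrac34\beta.$$

If $S_\lambda z=\sigma z$ with $z\ne0$, this gives $\sigma z^TXz>0$. Since $X\succeq0$, we obtain $\sigma>0$, and so $S_\lambda\succ0$. This is the classical Lyapunov argument, and it plays the role of the sign condition in [4, Theorem 3.1].

For every $Q\in\mathcal D$, convexity now yields

$$\begin{aligned}\varphi(X^2)-\varphi(Q)&\le\langle S_\lambda,X^2\rangle+\lambda(R^2-\|X\|_F^2)\\&\le\langle\beta I+W,X\rangle+2\lambda R\|\Delta\|_F\\&\le\beta R\big(\sqrt n+\tfrac34+1\big)\le\tfrac35\varepsilon.\end{aligned}$$

Finally, $q_\beta(X^k)\le q_\beta(X)$ and $\operatorname{tr}X\ge0$ imply

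$$\varphi((X^k)^2)\le\varphi(X^2)+2\beta\sqrt nR=\varphi(X^2)+\tfrac25\varepsilon.\qquad\square$$

On the instances of Theorem 4.2, this method reaches an error below $h^{-5}$ in a number of iterations that is polynomial in $h$, while the methods of Subsection 2.2 need at least $h^n$.

## References

[1] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. In *NeurIPS*, 2020.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Math. Program.*, 137:91–129, 2013.

[3] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*, 31(3):167–175, 2003.

[4] A. Beck and Y. Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM J. Optim.*, 28(3):1951–1967, 2018. Theorem numbers refer to the version of October 2, 2017.

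[5] A. Ben-Tal and M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.*, 72:51–63, 1996.

[6] S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. In *COLT*, 2018.

[7] S. Bhojanapalli, A. Kyrillidis, and S. Sanghavi. Dropping convexity for faster semi-definite optimization. In *COLT*, 2016.

[8] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95:329–357, 2003.

[9] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Rev.*, 62(2):395–436, 2020.

[10] Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 176:5–37, 2019.

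[11] D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. In *NeurIPS*, 2022.

[12] L. Ding and S. J. Wright. On squared-variable formulations for nonlinear semidefinite programming. Preprint, 2025.

[13] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

[14] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro. Implicit regularization in matrix factorization. In *NeurIPS*, 2017.

[15] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[16] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[17] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20(5):2327–2351, 2010.

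[18] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

[19] Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. In *COLT*, 2018.

[20] Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. In *ICLR*, 2021.

[21] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In *COLT*, 2019.

[22] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. In *NeurIPS*, 2021.

[23] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 30(3):2577–2602, 2020.

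[24] N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. In *ICLR*, 2024.
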